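\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{example}[theorem]{\bf Example}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathbb G}
\renewcommand{\S}{\mathbb S}
\newcommand{\ep}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\sigmin}{\sigma_{\min}}
\newcommand{\mat}[1]{\left[\begin{matrix}#1\end{matrix}\right]}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eop}{$\blacksquare$\par\vskip 2ex}
\newcommand{\vone}{\vskip 2ex}

\title{\sc Spectral norm stability radii and unimodular pseudospectra of symplectic matrices}
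\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.} Let $\S$ be the real symplectic group, or the group of complex matrices preserving a Hermitian form whose matrix is unitary. We measure perturbations within $\S$ in the spectral norm. Through each $A\in\S$ we construct one explicit curve which contains, for every $\lam$ on the unit circle, a nearest matrix in $\S$ with eigenvalue $\lam.$ This gives the structured pseudospectra on the circle in closed form. The same curve gives the exact distance to a matrix with a unimodular eigenvalue and, for indefinite forms, the exact distance from a strongly stable matrix to instability. For rational data, both distances can be computed to any accuracy in polynomial time. By contrast, for every fixed nonreal $\lam\in\Q(i)$ off the circle, it is NP-hard to approximate the structured backward error of $\lam$ for symplectic matrices of order $n$ within a factor $2^n.$}

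\vone\noindent{\bf Keywords.} Symplectic matrices, strong stability, Krein signature, stability radius, structured backward errors, structured pseudospectra.

\vone\noindent{\bf AMS subject classification:} 15A18, 15B57, 65F15, 65F35, 37J25, 68Q17.

\section{Introduction}
Consider a linear Hamiltonian system with real periodic coefficients
\begin{equation}\label{ham}
\dot x=JH(t)x,\qquad H(t+1)=H(t)=H(t)^T,\qquad J:=\mat{0&I\\-I&0}.
\end{equation}
Its monodromy matrix $A$ is {\em symplectic}, that is, $A^TJA=J.$ The solutions of (\ref{ham}) are bounded if and only if $A$ is {\em stable}, which means that its powers are bounded. The eigenvalues of $A$ then lie on the unit circle $\T,$ so arbitrarily small unstructured perturbations destroy stability. Symplectic perturbations need not do so, and $A$ is called {\em strongly stable} if all nearby symplectic matrices are stable. The classical theorem of Krein, Gel'fand and Lidskii~\cite{GL,YS} characterizes these matrices. It says when the stability margin is positive, but not how large it is. Discrete-time control has the opposite requirement. There, the symplectic matrix of a Riccati equation must have no eigenvalue on $\T$ if a stabilizing solution is to exist.

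We treat both questions in the following setting. Let $M=M^H=M^{-1}\in\C^{n\times n}$ and
$$\G:=\{A\in\C^{n\times n}:A^HMA=M\}.$$
This includes the pseudo-unitary groups and, for $M=iJ,$ the conjugate symplectic group. Throughout, {\em $\S$ denotes either $\G$ or, when $M=iJ,$ the real symplectic group $\G\cap\R^{n\times n}.$} Strong stability in $\S$ is defined as above, and $\|\cdot\|$ is the spectral norm.

\vone\noindent{\sc Problem~1.} {\bf (Stability radii)} For $A\in\S,$ set
\begin{eqnarray*}
r_s^\S(A)&:=&\inf\{\|E\|:A+E\in\S\mbox{ is not stable}\},\\
r_h^\S(A)&:=&\inf\{\|E\|:A+E\in\S\mbox{ has an eigenvalue on }\T\}.
\end{eqnarray*}
\begin{itemize}
\item Determine the strong stability radius $r_s^\S(A)$ and the hyperbolicity radius $r_h^\S(A).$
\item Find nearest matrices in $\S$ at which these two properties are lost.
\end{itemize}

Both radii turn out to be governed by the next problem.

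\vone\noindent{\sc Problem~2.} {\bf (Structured backward error)} For $A\in\S$ and $\lam\in\C,$ determine
$$\eta^\S(\lam,A):=\inf\{\|E\|:A+E\in\S\mbox{ and }\lam\mbox{ is an eigenvalue of }A+E\},$$
and hence the structured pseudospectrum $\Lambda^\S_\ep(A):=\{\lam:\eta^\S(\lam,A)<\ep\}.$

\vone
For linear structures much is known. Adhikari and Alam~\cite{AA} solve the structured mapping problem for Jordan and Lie algebras. They also show that, for the Lie algebra of $\G,$ structured and unstructured pseudospectra agree on the imaginary axis~\cite[Theorem~4.5]{AA}. Alam, Bora, Karow, Mehrmann and Moro~\cite{ABKMM} study the Hamiltonian counterpart of {\sc Problem~1} through components of pseudospectra and the sign characteristics of their eigenvalues. Karow~\cite{K} obtains computable formulas at arbitrary $\lam$ for complex Jordan and Lie algebras.

For groups the admissible perturbations form a curved, nonconvex set which depends on $A.$ Karow, Kressner and Tisseur~\cite{KKT} give first-order results, in the form of bounds and computable expressions for structured condition numbers. Numerical tests for strong stability are developed in~\cite{DS}, and low-rank symplectic perturbations are studied in~\cite{Me,Sa}. The work closest to ours is that of Guglielmi, Kressner and Lubich~\cite{GKL}. They pose symplectic nearness problems of the kind in {\sc Problem~1} and treat them numerically, using differential equations that lead to extremal points of symplectic pseudospectra. We know of no earlier exact solution, or of a polynomial-time method with a global guarantee.

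Our contributions are the following. Let $A=UP$ be the polar decomposition of $A\in\S,$ let $Q:=P+P^{-1},$ and let $\tau\ge2$ be the smallest eigenvalue of $Q.$ Define
\begin{equation}\label{curve}
A_\theta:=UV_\theta PV_\theta,\qquad V_\theta:=\exp\big(iM\arcsin(\theta Q^{-1})\big),\qquad-\tau\le\theta\le\tau.
\end{equation}
Then $A_\theta\in\S$ and $\|A_\theta-A\|=|\theta|.$ We prove that
\begin{eqnarray*}
\eta^\S(\lam,A)&=&\min\{|\theta|:\lam\mbox{ is an eigenvalue of }A_\theta\}\quad\mbox{for every }\lam\in\T,\\
r_h^\S(A)&=&\min\{|\theta|:A_\theta\mbox{ has an eigenvalue on }\T\},\\
r_s^\S(A)&=&\min\{|\theta|:A_\theta\mbox{ is not strongly stable}\}\quad\mbox{if $M$ is indefinite}.
\end{eqnarray*}
See Theorems~\ref{opt} and~\ref{radii}. The perturbations need not be small and the eigenvalues need not be simple. In particular, for a real symplectic matrix, complex perturbations do no better than real ones. We also obtain a closed form for $\Lambda_\ep^\S(A)\cap\T$ (Theorem~\ref{char}) and polynomial-time computability of the three quantities (Corollary~\ref{poly}). The reason behind these results is that a ball of radius less than $\tau$ in $\G$ becomes a convex cone in suitable coordinates (Theorem~\ref{cone}). Finally, the restriction to $\T$ is essential: at any fixed nonreal point of $\Q(i)\setminus\T,$ {\sc Problem~2} for symplectic matrices is NP-hard even to approximate (Theorem~\ref{hard}).

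\vone\noindent{\bf Notation.} The spectrum of $A$ is $\Lambda(A),$ its smallest singular value is $\sigmin(A),$ and its Moore-Penrose inverse is $A^\dag.$ Inequalities between Hermitian matrices refer to the positive semidefinite order.

\section{Symplectic and pseudo-unitary matrices}
We first recall some classical facts, see~\cite{E,YS}. The spectrum of $A\in\G$ is invariant under $\lam\mapsto1/\bar\lam.$ The root subspace of an eigenvalue $\lam\in\T$ is $M$-orthogonal to all other root subspaces, so the form $x^HMx$ is nondegenerate on it. Such an eigenvalue is of {\em positive} (resp., {\em negative}) {\em type} if $x^HMx>0$ (resp., $x^HMx<0$) for all its eigenvectors $x.$ It is then semisimple.

\begin{theorem}[Krein-Gel'fand-Lidskii, \cite{GL,YS}]\label{kgl}
A matrix $A\in\S$ is strongly stable if and only if every eigenvalue lies on $\T$ and is of positive or negative type. The strongly stable matrices form an open subset of $\S,$ on which the eigenvalues of each type vary continuously.
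\end{theorem}

Thus strong stability of a real matrix does not depend on which of the two groups we use. The next lemma is Krein's monotonicity principle~\cite{E,YS}.

\begin{lemma}\label{krein}
Let $A(\theta)\in\G$ be real analytic on an interval, with $A^HMA'=iH$ and $H(\theta)>0.$ If $e^{i\phi(\theta)}\in\T$ and $x(\theta)$ form a differentiable eigenpair, then
\begin{equation}\label{speed}
\phi'\,x^HMx=x^HHx.
\end{equation}
If every $A(\theta)$ is strongly stable, then its eigenvalues can be written as $e^{i\phi_j(\theta)},$ $1\le j\le n,$ with $\phi_j$ continuous and of constant type. The function $\phi_j$ increases for positive type and decreases for negative type.
\end{lemma}

\pf If $Ax=\lam x$ with $\lam\in\T,$ then $x^HMA=\lam x^HM.$ Differentiating $Ax=\lam x$ therefore gives $x^HMA'x=\lam'x^HMx,$ and multiplication by $\bar\lam$ gives (\ref{speed}). Near a strongly stable matrix, the restriction of $A(\theta)$ to the spectral subspace of an eigenvalue cluster is unitary for the definite inner product $\pm x^HMy.$ By Rellich's theorem its eigenpairs can be chosen analytically. Continuing the branches along the interval and using (\ref{speed}) proves the rest. \eop

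Now fix $A=UP\in\S.$ From $A^{-1}=MA^HM$ we get $MA^HAM=(A^HA)^{-1},$ and hence
\begin{equation}\label{mpm}
MPM=P^{-1}.
\end{equation}
So $P$ and $U$ belong to $\G,$ as is well known~\cite{HMMT}, and $UM=MU.$ By (\ref{mpm}), {\em every function of $Q=P+P^{-1}$ commutes with both $P$ and $M.$} We use this fact freely. For $|\theta|\le\tau$ set
$$C_\theta:=(I-\theta^2Q^{-2})^{1/2},\qquad R_\theta:=QC_\theta=(Q^2-\theta^2I)^{1/2},\qquad P_\theta:=V_\theta PV_\theta.$$
Then $V_\theta=C_\theta+i\theta MQ^{-1}$ is unitary and commutes with $M.$ Also $V_\theta^H=V_{-\theta}$ and $P_\theta^H=P_{-\theta}.$

\begin{proposition}\label{prop}
For $|\theta|\le\tau$ we have
\begin{equation}\label{ptheta}
P_\theta=P-\theta^2Q^{-1}+i\theta MC_\theta=P+i\theta MV_\theta.
\end{equation}
Further, $A_\theta\in\S$ and $\|A_\theta-A\|=|\theta|.$ For $|\theta|<\tau$ the curve is analytic and
\begin{equation}\label{positive}
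A_\theta^HMA_\theta'=iH_\theta,\qquad H_\theta:=R_\theta^{-1}(I+P_\theta^HP_\theta)>0,\qquad H_0=P.
\end{equation}
\end{proposition}

\pf By (\ref{mpm}), $MP+PM=MQ.$ Hence
$$P_\theta=C_\theta^2P+i\theta Q^{-1}C_\theta MQ-\theta^2Q^{-2}P^{-1},$$
which is (\ref{ptheta}). Since $UMV_\theta$ is unitary, $\|A_\theta-A\|=|\theta|.$ All factors in (\ref{curve}) belong to $\G,$ and they are real when $A$ and $iM$ are real. Thus $A_\theta\in\S.$ Finally, $V_\theta'=iMR_\theta^{-1}V_\theta$ gives $P_\theta'=iR_\theta^{-1}(MP_\theta+P_\theta M).$ Multiplying on the left by $P_\theta^HM$ yields (\ref{positive}). The two factors of $H_\theta$ are positive definite and commute. \eop

\section{Solution of the backward error problem on the unit circle}
Fix $0<\ep<\tau$ and write $C,R,V,P_\pm$ for $C_\ep,R_\ep,V_\ep,P_{\pm\ep}.$ To a pair $(x,y)\in\C^n\times\C^n$ we assign new coordinates
\begin{equation}\label{ab}
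a:=C^{-1}(y-P_-x),\qquad b:=x-P_+^{-1}y.
\end{equation}
This linear map is invertible, because $a=b=0$ implies $0=(P_+-P_-)x=2i\ep MCx.$

\begin{lemma}\label{ident}
Set $F:=V^HP$ and $e:=y-Px.$ Then
\begin{eqnarray}
\im b^Ha&=&\ep\,(x^HMx-y^HMy),\label{i1}\\
\re b^HFa&=&\ep^2\|x\|^2-\|e\|^2,\label{i2}\\
\re b^Ha&=&\ep^2(x^HR^{-1}x+y^HR^{-1}y)-e^H(CP)^{-1}e\label{i3}\\
&=&(x+Py)^H(CP)^{-1}(x+Py)-x^HRx-y^HRy.\label{i4}
\end{eqnarray}
\end{lemma}

\pf Since $P_+^H=P_-,$ we have
$$b^Ha=2\,\re x^HC^{-1}y-x^HC^{-1}P_-x-y^HC^{-1}P_-^{-1}y.$$
The identity (\ref{ptheta}) also holds with $P^{-1}$ in place of $P.$ Therefore
$$P_-=P-\ep^2Q^{-1}-i\ep MC,\qquad P_-^{-1}=VP^{-1}V=P^{-1}-\ep^2Q^{-1}+i\ep MC.$$
Substitution gives (\ref{i1}) and (\ref{i3}). Using $\ep^2Q^{-1}=P+P^{-1}-QC^2$ in the same expression gives (\ref{i4}). Next, $PVb=-V^H(y-P_+x),$ so by (\ref{ptheta})
\begin{eqnarray*}
b^HFa&=&-(e-i\ep MVx)^HVC^{-1}(e+i\ep MV^Hx)\\
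&=&-e^HVC^{-1}e+\ep^2x^HV^HC^{-1}x-2i\ep\,\re(x^HMC^{-1}e).
\end{eqnarray*}
The Hermitian part of $VC^{-1}$ is $I.$ Hence (\ref{i2}) follows. \eop

We can now describe all structured perturbations of norm less than $\ep.$ The matrices $A_{\pm\ep}$ play the role that the extremal solutions play for a Riccati inequality~\cite{W}.

\begin{theorem}[Parametrization]\label{cone}
Let $0<\ep<\tau.$ The relation
\begin{equation}\label{graph}
\{(x,y):y=U^H\tilde Ax\}=\{(x,y):b=Ya\}
\end{equation}
defines a homeomorphism $\tilde A\mapsto Y$ from the ball $\{\tilde A\in\G:\|\tilde A-A\|<\ep\}$ onto the convex cone $\{Y=Y^H:YF+F^HY>0\}.$ Every matrix in this cone is positive definite. In particular, the ball is path connected.
\end{theorem}

\pf Let $\tilde A$ lie in the ball and let $y=U^H\tilde Ax$ with $x\ne0.$ Then $\|e\|<\ep\|x\|,$ so $\re b^HFa>0$ by (\ref{i2}). Thus $a\neq0.$ Hence $x\mapsto a$ is invertible and (\ref{graph}) holds for a unique $Y,$ namely
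\begin{equation}\label{Y}
Y=(I-P_+^{-1}U^H\tilde A)(U^H\tilde A-P_-)^{-1}C.
\end{equation}
Since $y^HMy=x^HMx,$ (\ref{i1}) shows that $Y$ is Hermitian. Then (\ref{i2}) gives $YF+F^HY>0.$

Conversely, let $Y$ lie in the cone. By (\ref{i2}), $\|y-Px\|<\ep\|x\|$ for all nonzero elements of the $n$-dimensional subspace $b=Ya.$ This subspace is therefore the graph of a matrix $Z$ with $\|Z-P\|<\ep,$ and $Z\in\G$ by (\ref{i1}). Take $\tilde A:=UZ.$ Both maps are rational and everywhere defined, hence continuous.

Finally, $PF+F^HP=2PCP>0,$ so the eigenvalues of $F$ have positive real parts. By Lyapunov's theorem, $YF+F^HY>0$ implies $Y>0.$ \eop

For $\lam\in\T,$ let $W_\ep(\lam)$ be the Hermitian matrix of the form $x\mapsto\re b^Ha,$ where $y=\lam U^Hx.$ By (\ref{i3}) and (\ref{i4}),
\begin{eqnarray}
W_\ep(\lam)&=&\ep^2(R^{-1}+UR^{-1}U^H)-(A-\lam I)^HU(CP)^{-1}U^H(A-\lam I)\label{W1}\\
&=&(I+\lam A^H)^H(CP)^{-1}(I+\lam A^H)-R-URU^H.\label{W2}
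\end{eqnarray}

\begin{theorem}[Characterization]\label{char}
Let $A\in\S,$ $\lam\in\T$ and $0<\ep<\tau.$ The following are equivalent.
\begin{itemize}
\item[(a)] $\eta^\S(\lam,A)<\ep.$
\item[(b)] $W_\ep(\lam)$ has a positive eigenvalue.
\item[(c)] $\lam\in\Lambda(A_\theta)$ for some $|\theta|<\ep.$
\end{itemize}
Consequently, with $L_1:=(C_\ep P)^{-1/2}U^H$ and $L_2:=(R_\ep^{-1}+UR_\ep^{-1}U^H)^{-1/2},$
\begin{equation}\label{pseudo}
\Lambda_\ep^\S(A)\cap\T=\{\lam\in\T:\sigmin\big(L_1(A-\lam I)L_2\big)<\ep\}.
\end{equation}
\end{theorem}

\pf Suppose that (a) holds. Then $\tilde Ax=\lam x$ for some $x\ne0$ and some $\tilde A$ in the ball of Theorem~\ref{cone}. For $y=\lam U^Hx$ we have $b=Ya$ and $a\ne0.$ Hence $x^HW_\ep(\lam)x=a^HYa>0,$ which is (b).

Suppose that (b) holds, and assume first that $\lam\notin\Lambda(A_{-\ep}).$ For $y=\lam U^Hx$ write $a=G_1x$ and $b=G_2x.$ Then $G_1=C^{-1}U^H(\lam I-A_{-\ep})$ is invertible. Since $y^HMy=x^HMx,$ (\ref{i1}) shows that $G_1^HG_2$ is Hermitian, so it equals $W_\ep(\lam).$ For $|\theta|<\ep,$ let $Y_\theta>0$ correspond to $A_\theta.$ By (\ref{Y}), $Y_\theta\to0$ as $\theta\uparrow\ep,$ and $Y_\theta^{-1}\to0$ as $\theta\downarrow-\ep.$ The Hermitian matrix
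$$W_\ep(\lam)-G_1^HY_\theta G_1=G_1^H(G_2-Y_\theta G_1)$$
thus has a positive eigenvalue for $\theta$ near $\ep$ and is negative definite for $\theta$ near $-\ep.$ It is therefore singular for some $|\theta|<\ep.$ A nonzero null vector $x$ satisfies $b=Y_\theta a,$ which by (\ref{graph}) means $A_\theta x=\lam x.$ This is (c).

If $\lam\in\Lambda(A_{-\ep}),$ choose by continuity $\ep'<\ep$ for which (b) still holds. Either $\lam\in\Lambda(A_{-\ep'}),$ or the preceding argument applies to $\ep'.$ In both cases (c) holds.

Proposition~\ref{prop} shows that (c) implies (a). Finally, (\ref{pseudo}) follows from (\ref{W1}). \eop

When $A$ is unitary, the weights in (\ref{pseudo}) cancel and we obtain the unstructured pseudospectrum, as in the linear case~\cite{AA}. Example~\ref{ex} shows that in general the weights cannot be dropped. We next remove the restriction on $\ep.$

\begin{theorem}[Optimal perturbations]\label{opt}
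Let $A\in\S.$ For every $\lam\in\T,$
$$\eta^\S(\lam,A)=\min\{|\theta|:|\theta|\le\tau\mbox{ and }\lam\in\Lambda(A_\theta)\}.$$
This function of $\lam$ is continuous on $\T,$ and it is less than $\tau$ except at no more than one point.
\end{theorem}

\pf Let $\gamma(\lam)$ be the infimum on the right, and write $\eta:=\eta^\S(\cdot,A).$ We have $\eta\le\gamma$ by Proposition~\ref{prop}, and $\min(\eta,\tau)=\min(\gamma,\tau)$ by Theorem~\ref{char}.

Let $\Pi\ne0$ be the orthogonal projection onto $\ker(Q-\tau I).$ Then
$$(C_\ep P)^{-1}\ge(1-\ep^2/\tau^2)^{-1/2}\|P\|^{-1}\Pi,$$
while $R_\ep$ stays bounded as $\ep\uparrow\tau.$ By (\ref{W2}), $W_\ep(\lam)$ has a positive eigenvalue for $\ep$ near $\tau,$ unless $\Pi(I+\lam A^H)=0.$ Since $\Pi A^H\ne0,$ this exception occurs for at most one $\lam.$ At all other points $\gamma<\tau.$

The set $\{(\lam,\theta)\in\T\times[-\tau,\tau]:\lam\in\Lambda(A_\theta)\}$ is compact. Hence $\gamma$ is lower semicontinuous, $\gamma\le\tau$ everywhere, and the infimum is attained. It follows that $\eta=\gamma.$ The sets $\{\lam\in\T:\eta<\ep\}$ are open for $\ep<\tau$ by Theorem~\ref{char}(b). Since $\eta\le\tau,$ the function $\eta$ is also upper semicontinuous. \eop

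\begin{corollary}
Let $\lam\in\T$ be a simple eigenvalue of $A\in\S$ with eigenvector $x.$ Its structured absolute condition number in the spectral norm is
$$\kappa^\S(\lam,A)=\frac{x^H(A^HA)^{1/2}x}{|x^HMx|}.$$
\end{corollary}

\pf By the symmetry of the spectrum, $\lam$ stays on $\T$ under small perturbations in $\S.$ By Theorem~\ref{opt}, for small $\ep$ its positions under perturbations of norm at most $\ep$ are exactly its continuations along $A_\theta,$ $|\theta|\le\ep.$ Now use (\ref{speed}) with $H_0=P.$ \eop

\section{Stability radii}
We now solve {\sc Problem~1}. If $M$ is definite, then every matrix in $\G$ is unitary and hence stable, so $r_s^\S$ is of interest only for indefinite $M.$ This is always the case for symplectic matrices. For a strongly stable $A,$ call a closed arc of $\T$ {\em mixed} if its endpoints are eigenvalues of $A$ of opposite types. Our use of pseudospectral components and types follows the Hamiltonian analysis in~\cite{ABKMM}.

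\begin{theorem}[Stability radii]\label{radii}
Let $A\in\S.$
\begin{itemize}
\item[(a)] We have
$$r_h^\S(A)=\min_{\lam\in\T}\eta^\S(\lam,A)=\min\{|\theta|:\Lambda(A_\theta)\cap\T\ne\emptyset\}<\tau.$$
\item[(b)] If $M$ is indefinite and $A$ is strongly stable, then
$$r_s^\S(A)=\min_{\Gamma\ {\rm mixed}}\ \max_{\lam\in\Gamma}\ \eta^\S(\lam,A)=\min\{|\theta|:A_\theta\mbox{ is not strongly stable}\}<\tau.$$
If $A$ is not strongly stable, then $r_s^\S(A)=0.$
\end{itemize}
In particular, for a real symplectic matrix, each radius is the same under real symplectic and conjugate symplectic perturbations.
\end{theorem}

\pf Part (a) is immediate from Theorem~\ref{opt}. For (b), note that the matrices which are not strongly stable form the closure in $\S$ of the unstable ones. So $r_s^\S(A)$ is the distance to that closed set. Let $A$ be strongly stable and let $\rho$ be the min-max in (b). Both types occur in $\Lambda(A)$ because $M$ is indefinite. Of the two arcs joining a pair of eigenvalues of opposite types, at least one avoids the exceptional point of Theorem~\ref{opt}. Also every mixed arc contains points outside $\Lambda(A).$ Hence $0<\rho<\tau.$

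First, we show that every $\tilde A\in\G$ with $\|\tilde A-A\|<\rho$ is strongly stable. Consider the open subset $\Omega:=\Lambda^\G_\rho(A)\cap\T=\Lambda^\S_\rho(A)\cap\T$ of $\T.$ By the definition of $\rho,$ no component of $\Omega$ contains eigenvalues of $A$ of both types. Let $\Omega_+$ (resp., $\Omega_-$) be the union of the components that contain an eigenvalue of positive (resp., negative) type.

By Theorem~\ref{cone}, there is a path $B(t)$ from $B(0)=A$ to $B(1)=\tilde A$ inside the open ball of radius $\rho.$ Suppose that it first loses strong stability at $t_0.$ For $t<t_0,$ the eigenvalues of $B(t)$ lie in $\Omega.$ By continuity, those of positive type stay in $\Omega_+$ and those of negative type stay in $\Omega_-.$ Let $\mu\in\Lambda(B(t_0)).$ Then $\mu\in\T,$ and so $\mu\in\Omega.$ A small arc around $\mu$ lies in one component of $\Omega.$ Hence the eigenvalues of $B(t)$ that tend to $\mu$ as $t\uparrow t_0$ all have the same type. The root subspace of $\mu$ is the limit of their spectral subspaces, so $x^HMx$ is semidefinite on it. The form is also nondegenerate there, hence definite. By Theorem~\ref{kgl}, $B(t_0)$ is strongly stable, a contradiction.

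Next, we show that some $A_\theta$ with $|\theta|\le\rho$ is not strongly stable. Suppose otherwise. By (\ref{positive}), Lemma~\ref{krein} applies on $[-\rho,\rho].$ Let $\Gamma_+$ and $\Gamma_-$ be the compact sets swept out by the eigenvalues of positive and negative type. By Theorem~\ref{opt}, a mixed arc attaining $\rho$ lies in $\Gamma_+\cup\Gamma_-.$ It is connected and meets both sets, so $\Gamma_+\cap\Gamma_-\ne\emptyset.$ After adding a multiple of $2\pi$ to a branch, we thus have $\phi_j(\theta_1)=\phi_k(\theta_2),$ where $\phi_j$ is of positive type and $\phi_k$ of negative type. The values of $\phi_j-\phi_k$ at $\theta_1$ and $\theta_2$ are
$$\phi_k(\theta_2)-\phi_k(\theta_1)\qquad\mbox{and}\qquad\phi_j(\theta_2)-\phi_j(\theta_1).$$
Their product is at most zero, since $\phi_j$ increases and $\phi_k$ decreases. Hence $\phi_j(\theta)=\phi_k(\theta)$ for some $|\theta|\le\rho.$ Then $A_\theta$ has an eigenvalue of both types, which is impossible.

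Since $A_\theta\in\S$ and $\|A_\theta-A\|=|\theta|,$ the two steps prove (b). The last assertion holds because the curve is the same for both groups. \eop

\begin{example}\label{ex}\rm
Let $\sigma\ge1,$ $M=iJ$ and $A=\mat{0&\sigma\\-1/\sigma&0}.$ Then $Q=\tau I$ with $\tau=\sigma+1/\sigma,$ and $U$ and $V_\theta$ are plane rotations. Up to a fixed sign, the trace of $A_\theta$ is $2\theta\sqrt{1-\theta^2/\tau^2}.$ A real $2$-by-$2$ symplectic matrix is strongly stable exactly when its trace lies in $(-2,2).$ Hence
$$r_s^\S(A)=\eta^\S(1,A)=\sqrt{1+\sigma^{-2}},\qquad\mbox{whereas}\qquad\sigmin(A-I)\le2/\sigma.$$
So the ratio of structured to unstructured backward error on $\T$ is unbounded. For the Lie algebra, the corresponding ratio on the imaginary axis is one.
\end{example}

\subsection{Computation of the radii}
The formula (\ref{W2}) has the form $W_\ep(\lam)=W^{(0)}+\lam W^{(1)}+\bar\lam W^{(1)H}.$ Thus the endpoints of the arcs of $\Lambda_\ep^\S(A)\cap\T$ are eigenvalues of a palindromic quadratic matrix polynomial. Moreover, $W_\ep(\lam)$ increases with $\ep,$ which makes bisection robust against rounding.

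\begin{corollary}\label{poly}
Let $M$ and $A\in\S$ have entries in $\Q(i),$ and let $\lam\in\T\cap\Q(i).$ Then $\eta^\S(\lam,A),$ $r_h^\S(A)$ and, for indefinite $M,$ $r_s^\S(A)$ can be computed with absolute error at most $2^{-k}$ in time polynomial in $k$ and the bit length of the input.
\end{corollary}

\pf For $\ep<\ep'<\tau$ we have $(C_{\ep'}P)^{-1}\ge(C_\ep P)^{-1}$ and $R_\ep-R_{\ep'}\ge(\ep'^2-\ep^2)I/(2\|Q\|).$ By (\ref{W2}),
$$W_{\ep'}(z)-W_\ep(z)\ge(\ep'^2-\ep^2)\|Q\|^{-1}I\qquad\mbox{for all }z\in\T.$$
Let $h>0$ and $2h\le\ep\le\tau-2h.$ Compute a Hermitian trigonometric polynomial $\tilde W$ of degree one, with coefficients over $\Q(i),$ which is within $h^2/\|Q\|$ of $W_\ep$ on $\T.$ This requires a fixed number of products, inverses and square roots. The matrices to be inverted or square-rooted are positive definite, with norms and inverse norms polynomial in $\|A\|$ and $1/h.$ So the cost is polynomial in the input length and $\log(1/h).$

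We have $W_{\ep-h}\le\tilde W\le W_{\ep+h}$ on $\T.$ Let $\tilde\Omega\subset\T$ be the set where $\tilde W$ has a positive eigenvalue. By Theorem~\ref{char},
$$\Lambda_{\ep-h}^\S(A)\cap\T\subset\tilde\Omega\subset\Lambda^\S_{\ep+h}(A).$$
A Hermitian matrix has a positive eigenvalue exactly when its monic characteristic polynomial has a negative coefficient. After a rational parametrization of $\T,$ the set $\tilde\Omega$ is therefore described by the signs of $n$ univariate polynomials. Root isolation and exact arithmetic with algebraic numbers~\cite{BPR} give, in polynomial time, the arcs of $\tilde\Omega,$ the unimodular eigenvalues of $A,$ and the inertia of $M$ on their eigenspaces. In particular, strong stability of $A$ can be decided.

We can now test whether $\tilde\Omega$ contains $\lam,$ is nonempty, or contains a mixed arc. By Theorem~\ref{radii}, a positive answer shows that the corresponding quantity is less than $\ep+h,$ and a negative answer shows that it is at least $\ep-h.$ All three quantities lie in $[0,\tau].$ Bisection locates them within $O(h)$ after $O(\log(\tau/h))$ tests. \eop

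A nonzero $\eta^\S(\lam,A)$ is at least $\sigmin(A-\lam I)>0,$ whose logarithm is polynomially bounded. Hence backward errors on $\T$ can also be computed to any relative accuracy in polynomial time.

\section{Backward errors off the unit circle}
Away from $\T$ the situation is entirely different.

\begin{theorem}[Hardness]\label{hard}
Fix a nonreal $\lam\in\Q(i)$ with $|\lam|\ne1.$ Let $\S$ be the real symplectic group and $\G$ the conjugate symplectic group. Given a rational $A\in\S$ of order $n$ and a rational $\ep>0,$ it is NP-hard to distinguish between
$$\eta^\S(\lam,A)\le\ep\qquad\mbox{and}\qquad\eta^\G(\lam,A)>2^n\ep.$$
Since $\eta^\G\le\eta^\S,$ each of these backward errors is NP-hard to approximate within a factor $2^n.$
\end{theorem}

The idea is that, at a matrix with widely separated singular values, symplectic perturbations act on an eigenvalue cluster like real diagonal perturbations. Robust nonsingularity under real parameter perturbations is known to be hard~\cite{PR}, also to approximate~\cite{F}. We need a version with a quantitative gap, which we build from a Hermitian mapping of the form given in~\cite{AA}. Recall the NP-complete problem {\sc Partition}~\cite{GJ}: given positive integers $\alpha_1,\ldots,\alpha_k,$ decide whether $\sum\alpha_js_j=0$ for some signs $s_j=\pm1.$ Set $\alpha:=\max\alpha_j$ and $m:=4k+2.$

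\begin{lemma}\label{gadget}
One can construct in polynomial time $N\in\Q(i)^{m\times m},$ with $\|N\|\le(2k\alpha)^{O(1)},$ such that the following hold for an absolute constant $c.$
\begin{itemize}
\item[(a)] If a partition exists, then $N+\Delta$ is singular for some real diagonal $\Delta$ with $\|\Delta\|\le1.$
\item[(b)] Otherwise $\sigmin(N+\Delta)\ge q^{-c}$ for every real diagonal $\Delta,$ where $q:=2k\alpha(1+\|\Delta\|).$
\end{itemize}
\end{lemma}

\pf For $z=(z_0,\ldots,z_k),$ define matrices $X_0$ and $B_0$ with $2k+1$ rows by
$$X_0z:=\mat{(z_0)_{j=1}^k\\(z_0-iz_j)_{j=1}^k\\z_0},\qquad B_0z:=\mat{(z_j)_{j=1}^k\\(z_j-iz_0)_{j=1}^k\\i\sum_j\alpha_jz_j}.$$
Set $X:=\mat{X_0\\X_0}$ and $B:=\mat{B_0\\-B_0}.$ Then $\|Xz\|\ge\|z\|$ and $X^HB=0.$ The Hermitian matrix $BX^\dag+(BX^\dag)^H$ maps $X$ to $B.$ Define
$$N:=-BX^\dag-(BX^\dag)^H+i(I-XX^\dag),$$
so that $(N+\Delta)X=\Delta X-B.$ The norm bound is clear. If $s$ is a partition, take $z=(1,s),$ $\Delta_0=\diag(s,s,0)$ and $\Delta=\diag(\Delta_0,-\Delta_0).$ Then $\Delta Xz=Bz,$ which proves (a).

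For (b), let $\|v\|=1$ and $\|(N+\Delta)v\|=\xi^2<q^{-c},$ with $c$ large. Taking the imaginary part of $v^H(N+\Delta)v$ gives $\|(I-XX^\dag)v\|\le\xi.$ So $z:=X^\dag v$ satisfies $\|Xz\|\ge1/2$ and $\|(\Delta X-B)z\|\le q^{O(1)}\xi.$ Denote the first $2k+1$ diagonal entries of $\Delta$ by $d_j,d_j'$ and $d''.$ The first $k$ rows give $|z_j-d_jz_0|\le q^{O(1)}\xi,$ and hence $|z_0|\ge q^{-O(1)}.$ Rescale $z$ so that $z_0=1.$ Up to errors $q^{O(1)}\xi,$ we then have
$$z_j=d_j,\qquad d_j-i=d_j'(1-id_j),\qquad i\sum\alpha_jd_j=d''.$$
Real and imaginary parts give $d_j^2=1$ and $\sum\alpha_jd_j=0,$ up to errors of the same form. With $s_j$ the sign of $d_j,$ the integer $\sum\alpha_js_j$ has modulus at most $q^{O(1)}\xi<1.$ So a partition exists. \eop

\noindent{\bf Proof of Theorem~\ref{hard}:} Set $n:=4m$ and $g:=2^n,$ and define
$$t:=(2k\alpha g)^{c_1},\qquad\delta:=t^{-c_2m},\qquad D:=\diag(t,t^2,\ldots,t^m),\qquad\Sigma:=D^2.$$
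Here $c_1$ and $c_2$ are large integers depending only on $\lam.$ In particular $t\ge\max(g,\|N\|).$ Implied constants below depend only on $\lam,$ and not on $c_1$ or $c_2.$ We write $Y_1\doteq Y_2$ if $\|Y_1-Y_2\|\le\delta^2t^{O(m)}.$ This relation is preserved under multiplication by matrices of norm $t^{O(m)}.$ It is used a fixed number of times, so we can choose $c_2$ to make each such error at most $\delta/t.$

For invertible $K$ and Hermitian $S,$ the matrix
$${\cal Z}(K,S):=\mat{I&S\\0&I}\mat{K&0\\0&K^{-H}}\mat{I&-S\\0&I}=\mat{K&SK^{-H}-KS\\0&K^{-H}}$$
is conjugate symplectic. Set $K:=\lam(I+\delta DND^{-1})$ and $\beta:=\lam-1/\bar\lam,$ which is a nonzero real multiple of $\lam.$ Define
$$Z:={\cal Z}(K,\Sigma),\qquad Z_0:={\cal Z}(\lam I,\Sigma)=\mat{\lam I&-\beta\Sigma\\0&\bar\lam^{-1}I},\qquad A:=\mat{\re Z&-\im Z\\\im Z&\re Z},$$
where real and imaginary parts are taken entrywise. Then $\|Z-Z_0\|\le\delta t^{O(m)}.$ The matrix $A$ is symplectic with respect to $J\oplus J,$ which a permutation similarity turns into the standard $J.$ Fix an integer $\kappa\ge\max(|\lam|,1/|\lam|)$ and set $\ep:=2\kappa\delta.$ The pair $(A,\ep)$ is rational and computable in polynomial time.

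\vone\noindent{\bf Case-I.} Suppose that a partition exists. Take $\Delta$ from Lemma~\ref{gadget}(a), and set
$$\tilde Z:={\cal Z}\big(K+\lam\delta\Delta,\ \Sigma(I-\nu\delta\Delta)\big),\qquad\nu:=\frac{|\lam|^2+1}{|\lam|^2-1}.$$
The matrix $K+\lam\delta\Delta-\lam I=\lam\delta D(N+\Delta)D^{-1}$ is singular, so $\lam\in\Lambda(\tilde Z).$ Expanding in $\delta$ gives
$$\tilde Z-Z\doteq\delta\mat{\lam\Delta&(\nu\beta-\lam-\bar\lam^{-1})\Sigma\Delta\\0&-\bar\lam^{-1}\Delta}.$$
The off-diagonal block on the right vanishes by the choice of $\nu.$ Hence $\|\tilde Z-Z\|\le\ep.$ Passing to the real form of $\tilde Z$ gives $\eta^\S(\lam,A)\le\ep.$

\vone\noindent{\bf Case-II.} Suppose that no partition exists. Assume, for a contradiction, that some $\tilde A\in\G$ with $\|\tilde A-A\|\le2g\ep$ has the eigenvalue $\lam.$ The unitary matrix $2^{-1/2}\mat{I&iI\\I&-iI}$ commutes with $J\oplus J$ and transforms $A$ into $\diag(Z,\bar Z).$ Let $\tilde A_{ij}$ be the blocks of $\tilde A$ in this basis. Since $\lam$ is nonreal, it differs from the eigenvalues $\bar\lam$ and $1/\lam$ of $\bar Z_0.$ Hence $\bar Z_0-\lam I$ and $\tilde A_{22}-\lam I$ have inverses of norm $t^{O(m)}.$ The matrix
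$$Z+E:=\tilde A_{11}-\tilde A_{12}(\tilde A_{22}-\lam I)^{-1}\tilde A_{21}\doteq\tilde A_{11}$$
has the eigenvalue $\lam,$ and $\|E\|=O(g\delta).$ Both $\tilde A$ and $\tilde A^H$ preserve $J\oplus J.$ Consequently
$$Z_0^HJE+E^HJZ_0\doteq0,\qquad Z_0JE^H+EJZ_0^H\doteq0.$$
Partition $E$ into $m$-by-$m$ blocks. The $(1,1)$ block of the first relation and the $(1,1)$ and $(1,2)$ blocks of the second read
\begin{eqnarray}
\bar\lam E_{21}&\doteq&\lam E_{21}^H,\label{e1}\\
\bar\beta E_{11}\Sigma-\beta\Sigma E_{11}^H&\doteq&\lam E_{12}^H-\bar\lam E_{12},\label{e2}\\
\beta\Sigma E_{21}^H&\doteq&-\lam^{-1}E_{11}-\lam E_{22}^H.\label{e3}
\end{eqnarray}
Set $\Phi:=E_{11}-\Sigma E_{21}.$ By (\ref{e1}) and (\ref{e3}), $\|\Phi\|=O(g\delta).$ Consider
$$\Psi:=\frac{D^{-1}\Phi D}{\lam\delta}=\frac{D^{-1}(\bar\lam E_{11}\Sigma)D^{-1}-D(\bar\lam E_{21})D}{|\lam|^2\delta}.$$
The first expression gives $\Psi_{jl}=t^{l-j}\Phi_{jl}/(\lam\delta).$ So the diagonal entries of $\Psi$ are $O(g)$ and those below the diagonal are $O(g/t).$ The second expression, with (\ref{e1}) and (\ref{e2}), gives $\|\Psi-\Psi^H\|=O(g/t).$ Hence there is a real diagonal $\Delta$ with
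\begin{equation}\label{near}
\|\Delta\|=O(g),\qquad\|\Psi-\Delta\|=O(mg/t).
\end{equation}

Finally, the matrix $\mat{I&-\Sigma\\0&I}(Z+E)\mat{I&\Sigma\\0&I}$ has leading block $K+\Phi,$ and it differs from $\diag(\lam I,\bar\lam^{-1}I)$ by at most $\delta t^{O(m)}.$ It has the eigenvalue $\lam,$ and $\beta\ne0.$ Taking a Schur complement shows that
$$K+\Phi-\lam I=\lam\delta D(N+\Psi)D^{-1}$$
is within $\delta^2t^{O(m)}$ of a singular matrix. Thus $\sigmin(N+\Psi)\le1/t,$ and by (\ref{near}), $\sigmin(N+\Delta)=O(mg/t).$ For large $c_1$ this contradicts Lemma~\ref{gadget}(b), in which $q=O(k\alpha g).$ Therefore $\eta^\G(\lam,A)\ge2g\ep>2^n\ep.$ \eop

The matrices in this reduction have polynomial bit length but exponentially large norm. Theorem~\ref{hard} makes no claim about matrices of moderate norm.

\vone\noindent{\bf Conclusion.} For real symplectic, conjugate symplectic and pseudo-unitary matrices under structured perturbations in the spectral norm, the single curve (\ref{curve}) attains the backward error of every point of the unit circle and the hyperbolicity radius. For indefinite forms it also attains the strong stability radius, which gives an exact quantitative form of the Krein-Gel'fand-Lidskii theorem. For rational data these quantities can be approximated to any accuracy in polynomial time, while symplectic backward errors at fixed nonreal rational points off the circle are NP-hard to approximate. Our results do not cover the Frobenius norm, real pseudo-orthogonal perturbations, or the smallest perturbation that removes all eigenvalues from the circle.

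\end{document}
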